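# Polylogarithmic Approximation of the Most Significant Connected Subgraph for Vertex Labels of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vertex labeled graphs are often searched for the connected region that departs most from a null model. Arora, Sachan and Bhattacharya formalized this task as maximizing the chi-square statistic over connected subgraphs. Their method has no approximation guarantee on general graphs. We provide one that holds for every graph and every labeling. For a graph with $n$ vertices and $m$ edges, carrying either $d$ discrete labels or $d$-dimensional real labels, a deterministic polynomial-time algorithm comes within a factor $O(d\log^2 n)$ of the optimum. A randomized variant runs in $\tilde O(dm)$ time and achieves the factor $O(d\log^6 n)$ with high probability.

The result depends on the chi-square statistic being two-sided. With signed labels, the one-sided statistic is NP-hard to approximate within $n^{1-\varepsilon}$. We also show that a nearly logarithmic loss is necessary for real labels, even when $d=1$. Every constant factor is NP-hard, and the factor $\log^{1-\varepsilon}n$ is unattainable unless NP has quasi-polynomial-time algorithms. For two discrete labels, there is no approximation scheme unless P = NP.

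**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—Data Mining

**Keywords:** Graph mining; Chi-square; Scan statistics; Connected subgraphs; Approximation algorithms

## 1. MOTIVATION

Disease maps, ecological surveys and biological networks attach a measurement to each vertex of a graph. A single measurement may be unremarkable while a connected group of them is far from what chance would produce. Arora, Sachan and Bhattacharya [5] proposed to rank such groups by the chi-square statistic and to report the *most significant connected subgraph* (MSCS).

Their algorithm merges vertices into super-vertices and searches the resulting super-graph exhaustively. It is analyzed on dense random graphs. On sparse graphs, which include their spatial datasets, it merges further vertices heuristically. In their experiments this retained at least 96% of the optimum. This leaves a basic question: how much of the optimum can an efficient algorithm guarantee on an arbitrary input?

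There is good reason to expect almost no guarantee. Deviations have signs, and the vertices needed to connect two positive regions may cancel their contribution. Such cancellation makes the maximum weight connected subgraph problem inapproximable [11]. It does the same to the one-sided version of the MSCS problem.

Our main contribution is to show that the two-sided statistic behaves differently. For labels of fixed dimension, it can be approximated within a polylogarithmic factor on every graph, even in nearly linear time.

The starting point is simple. Suppose several disjoint connected pieces are each adjacent to a connected core. We can add all the positive pieces to the core, or all the negative ones. One of these two sets has a large absolute deviation, *whatever the deviation of the core is*. We prove that every connected set is a subtree of a spanning tree minus pieces of this kind. We then show how to find comparable pieces without knowing the core.

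Section 2 gives the definitions and results, and Section 3 covers earlier work. The algorithm is in Section 4 and the lower bounds are in Section 5. Section 6 lists what remains open.

## 2. PROBLEM STATEMENT

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ vertices and $m$ edges. We assume that $G$ is connected, since components can be treated separately. A nonempty set $S\subseteq V$ is *connected* if $G[S]$ is. Input numbers are rational. The notation $\tilde O$ hides powers of $\log n$, and nearly linear time bounds count arithmetic operations.

### 2.1 Discrete Labeling

Each vertex has one of $d$ labels, with null probabilities $p_1,\dots,p_d>0$. If $Y_i$ vertices of $S$ have label $i$, then

$$X^2(S)=\sum_{i=1}^d\frac{(Y_i-|S|p_i)^2}{|S|p_i}. \tag{1}$$

### 2.2 Continuous Labeling

Each vertex $v$ has real z-scores $w_1(v),\dots,w_d(v)$. Writing $w_i(S)=\sum_{v\in S}w_i(v)$, we have

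$$X^2(S)=\sum_{i=1}^d\frac{w_i(S)^2}{|S|}. \tag{2}$$

Eq. (1) is the special case $w_i(v)=(\mathbf 1[v\text{ has label }i]-p_i)/\sqrt{p_i}$.

**PROBLEM 1 (MSCS [5]).** *Find a connected set $S$ that maximizes $X^2(S)$.*

We also treat a version with a size limit.

**PROBLEM 2.** *Given signed weights $w$ on $V$ and an integer $1\le k\le n$, find a connected set $S$ with $|S|\le k$ that maximizes $|w(S)|$.*

An algorithm has *factor* $\alpha$ if its solution has value at least $1/\alpha$ times the optimum.

### 2.3 Results

**THEOREM 1.** *Problem 2 has a deterministic polynomial-time algorithm with factor $O(\log n)$.*

**THEOREM 2.** *For both kinds of labeling, Problem 1 has*

1. *a deterministic polynomial-time algorithm with factor $O(d\log^2 n)$, and*
2. *a randomized $\tilde O(dm)$-time algorithm with factor $O(d\log^6 n)$, which succeeds with probability at least $1-1/n$.*

**THEOREM 3.** *Fix $\varepsilon>0$.*

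1. *For continuous labels with $d=1$, Problem 1 is NP-hard to approximate within any constant factor. It has no polynomial-time algorithm with factor $\log^{1-\varepsilon}n$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*
2. *For two discrete labels with $p_1=p_2=1/2$, Problem 1 has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.*
3. *For signed weights, maximizing the one-sided statistic $\max\{w(S),0\}^2/|S|$ over connected sets is NP-hard to approximate within $n^{1-\varepsilon}$.*

## 3. RELATED WORK

Problem 1 is a connected scan statistic. GraphScan [24] maximizes such statistics exactly, in exponential worst-case time. Cadena, Chen and Vullikanti [7] obtain near-optimal solutions in time exponential in a solution-size parameter. Semidefinite relaxations [2, 21] have detection guarantees under stochastic models of the labels. For nonnegative vertex values, Hegde, Indyk and Schmidt [19] obtain constant-factor guarantees, with a relaxed size bound, from prize-collecting Steiner trees. We know of no earlier polynomial-time algorithm for Problem 1 or 2 with a subpolynomial factor on all inputs.

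Gionis, Mathioudakis and Ukkonen [14] use dynamic programming on a spanning tree as a heuristic for a one-sided objective. Our Section 4.1 starts from the same idea. Grouping weights into classes and then seeking a tree with many leaves was used for connected maximum cut and weighted maximum leaf trees [13, 17]. Those problems have nonnegative weights and no size limit. Our additional work is in handling cancellation and size together.

For the lower bounds, Theorem 3(3) adapts the cancellation argument of Feigenbaum, Papadimitriou and Shenker [11]. Theorem 3(1) uses the conflict graph of Feige et al. [10]. It amplifies a gap by repeating a gadget over many levels, an idea also used for connectivity problems in [9, 20].

The algorithm calls three known tools.

**FACT 1 (Low-stretch trees).** Following [4], a distribution over spanning trees $T$ of $G$ has *stretch* $\sigma$ if $\mathbb E\,\mathrm{dist}_T(u,v)\le\sigma$ for every edge $uv$. A distribution on at most $m$ trees with $\sigma=O(\log n)$ can be computed deterministically in polynomial time [16, Theorem 1.1]. A distribution with $\sigma=O(\log^5 n)$ can be sampled in $\tilde O(m)$ time [8, Theorem 1.3].

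Both sources are recent preprints. Our analysis works for any $\sigma$. Using the trees of Abraham and Neiman [1] instead costs an extra factor $\log\log n$ in Theorems 1 and 2(1).

**FACT 2 (Prize-collecting trees [12, 15, 18]).** Given nonnegative integer vertex prizes $\pi$ with $O(\log n)$ bits, one can find in $O(m\log^2 n)$ time a tree $U$ in $G$ such that, for every tree $U^*$ in $G$,

$$|E(U)|+2\pi(V\setminus U)\le 2|E(U^*)|+2\pi(V\setminus U^*).$$

**FACT 3 (Leaves).** A connected simple graph with at least two vertices, of which $s$ have degree other than 2, has a spanning tree with at least $(s-2)/4+2$ leaves [6, Theorem 1]. A spanning tree with at least half the maximum number of leaves can be found in linear time [23].

## 4. ALGORITHM

Fix one weight function $w$ and a rooted spanning tree $T$ of $G$. We may assume that $w_{\max}=\max_v|w(v)|$ is positive. Let

$$\Theta=\{2^jw_{\max}: j\in\mathbb Z,\ 1/(4n)\le 2^j\le n\}.$$

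This set has $O(\log n)$ elements.

### 4.1 Naïve Algorithm

The naïve algorithm examines only subtrees of $T$. We keep it as a subroutine. It needs the following standard way of splitting a tree.

**LEMMA 1.** *For an integer $s\ge1$, a tree with $N$ vertices can be covered in linear time by $p\le1+N/s$ edge-disjoint subtrees, each with at most $2s$ vertices. Their vertex counts sum to $N+p-1$.*

PROOF. The case $N=1$ is trivial. Otherwise, work from the leaves upward. Each vertex passes to its parent a remainder with fewer than $s$ edges.

At a vertex $v$, start with $\{v\}$ and add the remainders of its children one at a time, each with its edge to $v$. Whenever the current subtree reaches at least $s$ edges, output it and restart from $\{v\}$. An output subtree has at most $2s-1$ edges. At the root, also output the remainder if it has an edge.

All subtrees except the last have at least $s$ edges, which bounds $p$. Each has one more vertex than it has edges, which gives the sum. □

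The next lemma lets us trim a set to any size at a proportional loss.

**LEMMA 2.** *Given a connected set $S$ and an integer $k\ge1$, one can find in $O(m)$ time a connected set $S'$ with $|S'|\le k$ and $|w(S)|\le(1+6|S|/k)\,|w(S')|$.*

PROOF. For $k=1$, take a vertex of $S$ with the largest absolute weight. For $k\ge2$, apply Lemma 1 to a spanning tree of $G[S]$ with $s=\lfloor k/2\rfloor\ge k/3$. Then $w(S)$ is the sum of $p$ subtree weights minus $p-1$ single-vertex weights. There are $2p-1\le1+6|S|/k$ terms. Take the one largest in absolute value. □

Our algorithm collects a list of connected *candidates*. Let $A_k$ be the largest absolute weight obtained by trimming a candidate to size at most $k$.

The naïve algorithm supplies the first candidates. One is a vertex of absolute weight $w_{\max}$, so $A_k\ge w_{\max}$. In addition, for every $\lambda\in\Theta$ and each sign, it lists a subtree $S$ of $T$ that maximizes $\pm w(S)-\lambda|S|$. Each of these is found by linear-time dynamic programming.

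**LEMMA 3.** *Every subtree $Y$ of $T$ satisfies $|w(Y)|\le4(1+6|Y|/k)A_k$ for all $k$.*

PROOF. This is clear if $|w(Y)|<w_{\max}$. Otherwise, some $\lambda\in\Theta$ satisfies

$$\frac{|w(Y)|}{4|Y|}<\lambda\le\frac{|w(Y)|}{2|Y|}.$$

The candidate $S$ for this $\lambda$ and the sign of $w(Y)$ has

$$|w(S)|\ge\frac{|w(Y)|}2+\lambda|S|\ge\frac{|w(Y)|}4\Big(1+\frac{|S|}{|Y|}\Big).$$

Now use Lemma 2 and the inequality $1+6|S|/k\le(1+|S|/|Y|)(1+6|Y|/k)$. □

### 4.2 Outline of our Algorithm

A *vertical path* is a path of $T$ from a vertex, its *top*, down to a descendant, its *bottom*. The two may coincide. For a connected set $S$, let $\hat S$ be the vertex set of the smallest subtree of $T$ containing $S$.

**LEMMA 4.** *The set $\hat S\setminus S$ can be partitioned into vertical paths whose bottoms are adjacent to $S$. If $T$ is drawn from a distribution of stretch $\sigma$, then $\mathbb E|\hat S|\le\sigma|S|$.*

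PROOF. By minimality, each vertex of $\hat S\setminus S$ has at least two tree neighbors in $\hat S$, and so has a child in $\hat S$. Let each such vertex choose one of these children. The choices arrange $\hat S\setminus S$ into disjoint vertical paths. The bottom of each path has chosen a child in $S$.

For the size bound, take a spanning tree of $G[S]$ and replace each edge by its path in $T$. The union contains $\hat S$, so $\mathbb E|\hat S|\le1+\sigma(|S|-1)\le\sigma|S|$. □

Fix such a partition, and call its parts the *pendant paths* of $S$. Then

$$w(S)=w(\hat S)-\sum_{P\text{ pendant}}w(P). \tag{3}$$

Lemma 3 controls the first term. For the sum, Algorithm 1 guesses a typical weight $\theta$ and size $r$ of a pendant path. It builds disjoint super-vertices at that scale and looks for a small core from which many of them hang.

**Algorithm 1: Listing the Candidates**

1. List the candidates of the naïve algorithm.
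2. For every $\theta\in\Theta$ and every power of two $r\le n$:
   - Build the families $\mathcal F_0,\mathcal F_1,\mathcal F_2$ by Algorithm 2.
   - Run Algorithm 3 on each family and list the sets it returns.

### 4.3 Construction of the Super-graphs

**DEFINITION 1 (SUPER-GRAPH).** *A $(\theta,r)$-family $\mathcal F$ consists of disjoint connected sets, called super-vertices, each of size at most $r$ and absolute weight at least $\theta$. A vertex in none of them is free. A link is a path of at most $96r$ edges between two different super-vertices, all of whose inner vertices are free. The super-graph $H(\mathcal F)$ is the simple graph on $\mathcal F$ in which two members are adjacent if they have a link.*

**DEFINITION 2 (BRANCHING).** *A vertex of a graph is branching if it, or one of its neighbors, has degree at least 3.*

A super-vertex is called branching if it is branching in its super-graph.

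**Algorithm 2: Construction of the Super-vertices**

1. Let $\mathcal F_0$ consist of the singletons $\{v\}$ with $|w(v)|\ge\theta$.
2. Obtain a forest $T'$ from $T$ by deleting these vertices. Also delete the edge above each vertex whose depth in $T$ is a multiple of $r$.
3. Process the vertices $z$ of $T'$, children before parents. If some vertical path of $T'$ with top $z$ has only unused vertices and has absolute weight at least $3\theta$, *select* one such path and mark its vertices as used.
4. Split each selected path in two. Its *upper part* is the shortest segment that starts at its top and has absolute weight at least $\theta$. The rest is its *lower part*.
5. Let $\mathcal F_1$ consist of the upper parts and $\mathcal F_2$ of the lower parts.

Vertical paths of $T'$ have at most $r$ vertices. Every vertex of $T'$ has absolute weight below $\theta$. Hence an upper part has absolute weight below $2\theta$, and a lower part has absolute weight above $\theta$. All three families are therefore $(\theta,r)$-families.

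The algorithm does not know the pendant paths, and a selected path may overlap one only partly. The next lemma shows that one of the three families still registers every short, heavy vertical path.

**LEMMA 5.** *A vertical path $P$ with $|P|\le r$ and $|w(P)|\ge30\theta$ has at least one of these types:*

- *Type 0: it contains a member of $\mathcal F_0$.*
- *Type 1: it contains a member of $\mathcal F_1$.*
- *Type 2: it contains the top of a selected path whose lower part is branching in $H(\mathcal F_2)$.*

PROOF. Let $Z$ be the set of tops of selected paths. We first show that every vertical path $Q$ of $T'$ with $|w(Q)|\ge3\theta$ meets $Z$. Consider the moment when its top $z$ is processed. If all of $Q$ is unused, then $z$ enters $Z$. Otherwise, a vertex $v\in Q$ lies on a path selected earlier, with top $z'$. Both $z$ and $z'$ lie on the path from the root to $v$, and $z'$ was processed first. Thus $z'$ lies between $z$ and $v$, and so $z'\in Q$.

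Suppose $P$ has neither type 0 nor type 1. In passing to $T'$, it loses no vertex and at most one edge. Hence it contains a vertical path $Q$ of $T'$ with $|w(Q)|\ge15\theta$.

If $Q$ had at most three vertices of $Z$, their removal would leave at most four paths that avoid $Z$. This would give $|w(Q)|<4\cdot3\theta+3\theta=15\theta$. So $Q$ contains four vertices $z_1,\dots,z_4$ of $Z$, listed from the top. Let $Q'$ be the segment from $z_1$ to $z_4$.

Every selected path that meets $Q'$ has its top in $Q'$. Otherwise it would pass through $z_1$, which belongs to a different selected path. If the lower part of a selected path met $Q'$, its whole upper part would therefore lie in $Q'$, and $P$ would have type 1. Thus all vertices of $Q'$ are free with respect to $\mathcal F_2$.

Add to $Q'$ the upper parts starting at $z_1,\dots,z_4$. The result is a connected set of at most $5r$ free vertices, adjacent to all four corresponding lower parts. These lower parts form a clique in $H(\mathcal F_2)$. They are branching, so $P$ has type 2. □

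### 4.4 Analysis of the Super-graphs

Being branching is a local property that we can test. The next two lemmas relate it, in both directions, to hanging from a core.

**LEMMA 6.** *Let $C$ be connected. Suppose that $g\ge12$ members of a $(\theta,r)$-family are each disjoint from $C$ and adjacent to it. If the union $B$ of $C$ and these members has size at most $3gr$, then $B$ meets at least $g/2$ branching super-vertices.*

PROOF. Contract every super-vertex of the family to a single vertex. Take a spanning tree of the image of $C$, and attach the $g$ members to it as leaves. Call these leaves *tips*. The resulting tree has at most $3gr$ vertices, and $B$ meets every super-vertex on it. Lemma 1 with $s=48r$ splits it into $p\le1+g/16$ pieces, each with at most $96r$ vertices.

Consider a piece with $t\ge4$ tips. Let $Y$ be its smallest subtree containing them, so that the leaves of $Y$ are exactly these tips. Any path of $Y$ between two super-vertices with only free inner vertices gives a link. Hence the super-vertices on $Y$ induce a connected subgraph of $H(\mathcal F)$ with at least four vertices.

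Walk from a tip to the first vertex $b$ of degree at least 3 in $Y$. Let $O$ be the last super-vertex before $b$, which may be the tip itself. Different tips give different $O$. Now leave $b$ in three different directions, one of them toward $O$, and follow each to a first super-vertex. There are two cases.

- If $b$ is a super-vertex, these three are its neighbors in $H(\mathcal F)$. So $O$ is branching.
- If $b$ is free, these three form a triangle in $H(\mathcal F)$. The triangle lies in a connected subgraph with a fourth vertex, so one of its corners has degree at least 3. Again $O$ is branching.

Thus a piece with $t$ tips contains at least $t-3$ branching super-vertices, for every $t\ge0$. Summing over the pieces overcounts by at most $p-1$. The total is at least

$$g-3p-(p-1)\ge 3g/4-3\ge g/2. \qquad\square$$

**LEMMA 7.** *A connected simple graph with at least $\nu\ge1$ branching vertices has a spanning tree with at least $\nu/14$ leaves.*

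PROOF. Let $b\ge1$ be the number of vertices of degree at least 3. By Fact 3, some spanning tree has $\ell\ge b/4$ leaves. Deleting the $b$ vertices leaves a collection of paths, and only the ends of these paths can be branching.

At most $\ell$ of the paths contain a leaf of the tree. On any other path, every vertex has degree 2 in both the graph and the tree. Such a path joins two deleted vertices within the tree. Since the tree is acyclic, there are at most $b-1$ of these paths. Therefore $\nu\le b+2(\ell+b)\le14\ell$. □

### 4.5 Reduction of the Super-graph

Algorithm 3 keeps a cheaply connected part of the super-graph that is rich in branching members. It then turns many members into leaves.

**Algorithm 3: Extracting a Candidate from a $(\theta,r)$-family**

1. Put a prize of $14r$ on one vertex of each branching super-vertex, and no prize elsewhere. Compute the tree $U$ of Fact 2. Let $\nu$ be the number of prizes it contains. Stop if $\nu=0$.
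2. For each of these $\nu$ super-vertices $O$, choose a three-edge star in $H(\mathcal F)$ that contains $O$, and a link for each edge. Let $\mathcal F'$ be the set of all members of these stars.
3. Let $R$ be the union of $U$, the chosen links and the members of $\mathcal F'$.
4. Build a simple graph $H'$ on $\mathcal F'$, starting with the edges of the stars. Walk around a spanning tree of $G[R]$. Whenever two consecutive visits to $\bigcup\mathcal F'$ lie in different members, join those members in $H'$.
5. By Fact 3, find a spanning tree of $H'$ with at least half the maximum number of leaves.
6. Delete the leaf members from $G[R]$. Let $C$ be the component that contains the other members of $\mathcal F'$.
7. Form $S^+$ by adding the leaf members of positive weight to $C$, and $S^-$ by adding those of negative weight. Return the one with the larger absolute weight.

**LEMMA 8.** *Suppose that a connected set $B$ meets at least $\mu$ branching super-vertices, where $\mu\ge1$ is an integer and $|B|\le6\mu r$. Then $\nu\ge\mu/2$, and Algorithm 3 returns a connected set $S$ with*

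$$|w(S)|\ge\nu\theta/56\qquad\text{and}\qquad|S|\le320\,\nu r.$$

PROOF. Add $\mu$ of these super-vertices to $B$. The union is connected. It has a spanning tree $U^*$ with fewer than $7\mu r$ edges and prize at least $14\mu r$. Rearranging Fact 2 gives

$$28\nu r-|E(U)|\ge2\big(\pi(U^*)-|E(U^*)|\big)\ge14\mu r.$$

Hence $\nu\ge\mu/2$, and $U$ has at most $28\nu r$ vertices. The links add at most $288\nu r$ inner vertices, and $\mathcal F'$ adds at most $4\nu r$. So $R$ is a connected set of size at most $320\nu r$.

The walk in step 4 visits every member of $\mathcal F'$, so $H'$ is connected. The stars ensure that $H'$ has at least $\nu$ branching vertices. By Lemma 7, the tree in step 5 has at least $\nu/28$ leaves. It also has a non-leaf, since $|\mathcal F'|\ge4$.

Every edge of $H'$ is realized by a walk in $G[R]$ whose inner vertices avoid $\bigcup\mathcal F'$. The non-leaf members therefore lie in a single component $C$ in step 6, and every leaf member is adjacent to $C$. Thus $S^+$ and $S^-$ are connected subsets of $R$. Finally,

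$$w(S^+)-w(S^-)=\sum_{O\text{ a leaf}}|w(O)|\ge\nu\theta/28. \tag{4}$$

One of the two sets has at least half of this absolute weight. □

The connectivity argument applies whenever $\nu\ge1$, so every candidate is connected. The weight of $C$ cancels in Eq. (4). This is why the core can be chosen without regard to the labels on it.

### 4.6 Quality of the Solution

**LEMMA 9.** *Let $S$ be connected, let $|S|\le k<2n$, and let $\theta\in\Theta$. Suppose that $h$ pendant paths of $S$ each have absolute weight at least $30\theta$, and have $K$ vertices in total. Then $h\theta=O(1+K/k)\,A_k$.*

PROOF. If $h<72$, apply Lemma 3 to each path. Otherwise, let $r$ be the power of two with

$$2(k+K)/h\le r<4(k+K)/h.$$

Since $72\le h\le K\le n$, we have $2\le r\le n$. So Algorithm 1 tries the pair $(\theta,r)$.

At least $h/2$ of the paths have at most $r$ vertices. By Lemma 5, some $g\ge h/6\ge12$ of these share a type. Note that $k+K\le hr/2\le3gr$.

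*Types 0 and 1.* Choose a member of the relevant family inside each of the $g$ paths. Let $C$ consist of $S$ and the portion of each path below its chosen member. The set $C$ is connected, since the bottoms are adjacent to $S$. Each chosen member is disjoint from $C$ and adjacent to it. The union $B$ of $C$ and the chosen members has size at most $k+K\le3gr$. By Lemma 6, the hypothesis of Lemma 8 holds with $\mu=\lceil g/2\rceil$.

*Type 2.* The $g$ paths contain $g$ different tops of selected paths with branching lower parts. Let $B$ be the union of $S$, the $g$ pendant paths and these $g$ selected paths. It is connected and has size at most $4gr$. The hypothesis of Lemma 8 holds for $\mathcal F_2$ with $\mu=g$.

In both cases, Lemma 8 gives a candidate with $\nu\ge h/24$. Trimming it by Lemma 2 yields

$$\theta\le56\Big(\frac1\nu+\frac{1920\,r}{k}\Big)A_k=O\Big(\frac{1+K/k}{h}\Big)A_k. \qquad\square$$

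Let $X$ be the maximum of $A_k^2/k$ over the powers of two $k<2n$. One of the trimmed candidates $S'$ has $w(S')^2/|S'|\ge X$.

**LEMMA 10.** *For every spanning tree $T$ and every connected set $S$,*

$$|w(S)|=O\Big(\log n+\frac{|\hat S|}{k}\Big)A_k\qquad\text{whenever }|S|\le k\le n, \tag{5}$$

$$\frac{w(S)^2}{|S|}=O\Big(\log^2n+\frac{|\hat S|}{|S|}\log n\Big)X. \tag{6}$$

PROOF. Put a pendant path $P$ in class $\theta\in\Theta$ if $30\theta\le|w(P)|<60\theta$. Every path has absolute weight at most $nw_{\max}$, and $\min\Theta<w_{\max}/(2n)$. So the paths in no class have total absolute weight at most $15w_{\max}$.

Suppose class $\theta$ has $h_\theta$ paths with $K_\theta$ vertices in total. Then $\sum_\theta K_\theta\le|\hat S|$, and Eq. (3) gives

$$|w(S)|\le|w(\hat S)|+15w_{\max}+60\sum_{\theta\in\Theta}h_\theta\theta. \tag{7}$$

Applying Lemmas 3 and 9 with the given $k$ proves Eq. (5).

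For Eq. (6), choose $k$ separately for each term. Lemma 3, with the least power of two $k\ge|\hat S|$, gives $|w(\hat S)|=O(\sqrt{|\hat S|X})$. Lemma 9, with the least power of two $k\ge|S|+K_\theta$, gives $h_\theta\theta=O(\sqrt{(|S|+K_\theta)X})$. Also $w_{\max}\le\sqrt X$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{\theta\in\Theta}\sqrt{|S|+K_\theta}\Big)^2\le|\Theta|\big(|\Theta||S|+|\hat S|\big).$$

Substituting these bounds in Eq. (7) and squaring completes the proof. □

### 4.7 Time Complexity of the Algorithm

**LEMMA 11.** *Given $T$, the candidates and their trimmings to all powers of two below $2n$ can be computed in $O(m\log^4n)$ time.*

PROOF. Algorithm 2 takes linear time. At each unused vertex, store the largest and smallest weight of an unused vertical path starting there. These values are computed from those of its unused children.

Algorithm 3 does not need all of $H(\mathcal F)$. Run a breadth-first search from all super-vertices at once, to depth $96r$. Each free vertex accepts and forwards the first four distinct source names that reach it. Each super-vertex holds its own name, accepts up to three others, and forwards only its own.

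Consider a link starting at $O$. By induction on $j$, its $j$-th vertex after $O$ holds, by time $j$, either the name $O$ or four distinct names. So every super-vertex learns either three of its neighbors or all of them. This identifies the branching members and their stars in $O(m)$ time. The union of the chosen links is recovered by following each back pointer at most once.

The graph $H'$ has $O(n)$ edges, so the remaining steps are linear except for the call to Fact 2. There are $O(\log^2n)$ such calls, each costing $O(m\log^2n)$. The $O(\log^3n)$ trimmings cost $O(m)$ each. □

PROOF OF THEOREM 1. Run Algorithm 1 on every tree of the first distribution in Fact 1, and trim all candidates to size at most $k$. Let $S$ be optimal. By Lemma 4, some tree has $|\hat S|=O(k\log n)$. Eq. (5) gives the result. □

PROOF OF THEOREM 2. Let $S$ be an MSCS. Some coordinate $i$ in Eq. (2) has $w_i(S)^2/|S|\ge X^2(S)/d$. Run Algorithm 1 on every coordinate, and return the trimmed candidate with the largest chi-square value. All terms of Eq. (2) are nonnegative, so the other coordinates cannot lower the value of a candidate. Scaling a coordinate does not affect the run, so the square roots in the discrete case need not be computed.

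By Eq. (6), any tree with $|\hat S|\le2\sigma|S|$ gives the factor $O(d\log n\,(\log n+\sigma))$. For part 1, try all trees of the first distribution in Fact 1.

For part 2, sample $\lceil\log_2n\rceil$ trees from the second distribution. Each is suitable with probability at least $1/2$, by Lemma 4 and Markov's inequality. To keep the time at $\tilde O(dm)$, compare the trimmed candidates by the term of Eq. (2) that produced them. The same guarantee holds. □

For the top-$t$ problem of [5], one can repeatedly delete the reported set and run the algorithm again. Each reported set then has the guarantee of Theorem 2 relative to the remaining graph.

## 5. LOWER BOUNDS

### 5.1 Continuous Labels

We first separate the absolute weights of connected sets, ignoring their sizes.

**LEMMA 12.** *Fix an integer $b\ge3$. Given a SAT formula of size $N$ and an integer $u\ge1$, put*

$$L=2^{2(b^2-1)u},\qquad t=(2b+b^2)u,\qquad\beta=3t\,2^{2bu}\sqrt L.$$

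*In time $2^{O(Lu\log N)}$, one can either decide the formula or build a rooted connected graph with rational weights summing to zero such that:*

- *if the formula is satisfiable, some connected set containing the root has absolute weight at least $2^{-u}L$;*
- *otherwise, every connected set has absolute weight at most $\beta$.*

The construction is given in Appendix A.

PROOF OF THEOREM 3(1). Suppose the graph of Lemma 12 has $M$ vertices. Take $M$ copies. Join each root to a common center by a path with $M$ inner vertices, and give all new vertices weight zero. Then $n=2M^2+1$.

If the formula is satisfiable, take the same good set in every copy, together with all the new vertices. This set has $X^2\ge2^{-2u}L^2/3$.

Suppose the formula is unsatisfiable. A connected set meets each copy in a connected or empty set. If it meets at most one copy, then $X^2\le\beta^2$. If it meets $j\ge2$ copies, it has at least $jM$ vertices, and $X^2\le(j\beta)^2/(jM)\le\beta^2$.

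The ratio between the two cases is therefore at least

$$\frac{2^{-2u}L^2}{3\beta^2}=\frac{2^{(2b^2-4b-4)u}}{27t^2}. \tag{8}$$

For $b=3$ and a large constant $u$, this exceeds any given constant, and the reduction is polynomial.

Next take $u=\lceil\log_2\log_2N\rceil$. The reduction takes time $2^{\mathrm{polylog}\,N}$. For large $N$, we have $\log n=O(Lu2^u)\le2^{2b^2u}$, and Eq. (8) is at least $2^{(2b^2-4b-5)u}$. The ratio is thus at least

$$(\log n)^{1-(4b+5)/(2b^2)}.$$

Choose $b$ so that $(4b+5)/(2b^2)<\varepsilon$. □

The labels have mean zero, and rescaling them does not change ratios of chi-square values. So the same gap holds after standardizing them to z-scores.

### 5.2 Discrete Labels

PROOF OF THEOREM 3(2). Call the labels red and blue. A set with $x$ red and $y$ blue vertices has

$$X^2=\frac{(x-y)^2}{x+y}=x-3y+\frac{4y^2}{x+y}. \tag{9}$$

Minimum vertex cover in cubic graphs has no approximation scheme unless P = NP [3]. Take a cubic graph with $N$ vertices and $M=3N/2$ edges. Its minimum cover has size $\tau\ge N/2$. Fix an integer $c\ge12$.

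Create a red root with $cN$ red leaves. For each vertex of the cubic graph, add a blue node adjacent to the root. For each edge, add three red nodes, each adjacent to the blue nodes of both its ends. All red nodes together with a minimum cover form a connected set. By Eq. (9), its value is at least

$$\Psi=cN+1+3(M-\tau),\qquad\text{where }cN\le\Psi\le2cN.$$

Let $S$ be connected with $X^2(S)\ge(1-c^{-2})\Psi$. Then $|S|\ge X^2(S)\ge cN/2\ge6N$. Connected sets avoiding the root have at most $5.5N$ vertices, so $S$ contains the root.

Suppose its $y$ blue nodes cover $M'$ edges. Connectivity forces $x\le cN+1+3M'$. Adding one end of each uncovered edge gives a cover of size at most $\tau'=y+M-M'$. By Eq. (9),

$$X^2(S)\le\Psi-3(\tau'-\tau)+8N/c.$$

Hence $3(\tau'-\tau)\le10N/c$, and so $\tau'\le(1+7/c)\tau$. An approximation scheme for Problem 1 would therefore give one for vertex cover in cubic graphs. □

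### 5.3 The One-sided Statistic

PROOF OF THEOREM 3(3). Take a vertex cover instance with $N$ vertices, $M\ge1$ edges and budget $c\le N$. Build a gadget with the following nodes:

- a hub of weight $1+c-(N+1)M$;
- for each vertex, a node of weight $-1$ adjacent to the hub;
- for each edge, a node of weight $N+1$ adjacent to the nodes of its two ends.

Consider a connected set that contains the hub and $y$ vertex nodes, and omits $j$ edge nodes. Its weight is $1+c-y-(N+1)j$. If this is positive, then $j=0$ and the vertex nodes form a cover of size at most $c$. Conversely, such a cover gives weight at least 1.

Join the hubs of $D$ copies to a center of weight zero, so that $n=D(N+M+1)+1$. If a cover exists, the one-sided optimum is at least $D^2/n$. If none exists, a connected set of positive weight avoids the center and all hubs. It lies in one copy and has value at most $(N+1)^2M^2$.

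The ratio is at least $n/N^{O(1)}$, with an exponent independent of $D$. It exceeds $n^{1-\varepsilon}$ when $D$ is a sufficiently large fixed power of $N$. □

## 6. CONCLUSIONS AND FUTURE WORK

For labels of fixed dimension, the most significant connected subgraph can be approximated within a polylogarithmic factor on every graph. For continuous labels of fixed dimension, the best polynomial-time factor lies between $\log^{1-\varepsilon}n$ and $O(\log^2n)$, assuming that NP has no quasi-polynomial-time algorithms. In particular, unless P = NP, no efficient method can retain 96% of the optimum, or any fixed fraction of it, on all such inputs.

We have not closed the gap between these two exponents. For a fixed discrete null model, a constant factor remains possible. Our constants are large and we report no experiments. The results concern maximizing the statistic, and calibrating that maximum to a p-value is a separate problem [25].

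## APPENDIX

## A. PROOF OF LEMMA 12

**The verifier.** We use the following consequence of the theorem of Samorodnitsky and Trevisan [22]. For each fixed $b$, SAT has a non-adaptive polynomial-time verifier that uses $O(\log N)$ random bits and reads at most $2b+b^2$ bits of a proof. For each random string, it accepts at most $2^{2b}$ assignments to the bits read. A satisfiable formula has a proof accepted with probability at least $1/2$. For an unsatisfiable formula, every proof is accepted with probability at most $2^{1-b^2}$.

Repeat the verifier $u$ times independently. It now reads at most $t$ bits and accepts at most $\gamma=2^{2bu}$ assignments per random string. The two acceptance bounds become $2^{-u}$ and $L^{-1/2}$.

A *view* is a random string together with an accepted assignment to the positions it reads. Let $\Omega$ be the set of views and $R$ the number of random strings. For $Q\subseteq\Omega$, put $\omega(Q)=|Q|/R$, so that $\omega(Q)\le\gamma$.

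Two views *conflict* if they assign different bits to some position. A conflict-free set agrees with a single proof and has at most one view per random string. So a satisfiable formula has a conflict-free set $I$ with $\omega(I)\ge2^{-u}$. For an unsatisfiable formula, every conflict-free set $I$ has $\omega(I)\le L^{-1/2}$.

**A distribution on conflicts.** Let $\Omega_{i,0}$ and $\Omega_{i,1}$ be the sets of views that assign 0 and 1 to position $i$. Consider only the positions where both are nonempty. If there are none, then $\Omega$ is conflict-free and $\omega(\Omega)$ decides the formula.

Otherwise, put $n_i=|\Omega_{i,0}|+|\Omega_{i,1}|$ and $\Lambda=\sum_in_i\le t\gamma R$. Choose $i$ with probability $n_i/\Lambda$, and then independently choose a uniform view from each side. This defines a distribution $q$ on conflicting pairs. Let $\kappa(Q)$ be the probability that both views lie in $Q$.

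We claim that, for an unsatisfiable formula, every $Q\subseteq\Omega$ satisfies

$$\omega(Q)\le L^{-1/2}+t\gamma\sqrt{\kappa(Q)}. \tag{10}$$

Let $f_{i,0}$ and $f_{i,1}$ be the fractions of the two sides at position $i$ that lie in $Q$. Then $\kappa(Q)=\sum_i(n_i/\Lambda)f_{i,0}f_{i,1}$. For every $i$, delete from $Q$ the views on the side with the smaller fraction, breaking ties arbitrarily. The remaining set is conflict-free. By concavity of the square root, the number of deleted views is at most

$$\sum_in_i\sqrt{f_{i,0}f_{i,1}}\le\Lambda\sqrt{\kappa(Q)}.$$

Dividing by $R$ proves Eq. (10).

**The graph.** Create a *block* for each sequence $e=(e_1,\dots,e_j)$ of conflicting pairs, where $0\le j\le L$. Its *depth* is $j$, and its *mass* is $q_e=\prod_iq(e_i)$. The masses at each depth sum to 1.

Each block has a hub $h_e$. A block of depth $L$ consists only of its hub, which has weight zero. Every other block also has a copy $x_e$ of each view $x$, adjacent to $h_e$. Its weights are

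$$w(x_e)=q_e/R,\qquad w(h_e)=-q_e\,\omega(\Omega).$$

For each conflicting pair $\{x,y\}$, join the hub of the child block $(e,\{x,y\})$ to both $x_e$ and $y_e$. The root is the hub of the empty sequence. Every block has total weight zero, and the construction takes time $2^{O(Lu\log N)}$.

**Satisfiable formulas.** Delete all copies of the views in $I$. Since $I$ is conflict-free, each non-root hub keeps a neighbor in its parent block. The remaining set is connected and contains the root. Its weight is $-L\,\omega(I)\le-2^{-u}L$.

**Unsatisfiable formulas.** Let $S$ be connected. The blocks it meets form a subtree of the tree of sequences. Let $j_0$ be the depth of the highest of them. That block contributes at most $\gamma$ to $|w(S)|$. Every other block met by $S$ has its hub in $S$, since a block is attached to its parent only through its hub.

For $j>j_0$, let $\mathcal E_j$ be the set of blocks of depth $j$ met by $S$, and let $\rho_j$ be their total mass. Let $\mathcal E$ be the union of the $\mathcal E_j$ with $j_0<j<L$. For $e\in\mathcal E$, let $Q_e$ be the set of views whose copies in block $e$ are missing from $S$. This block contributes exactly $-q_e\,\omega(Q_e)$ to $w(S)$.

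If both views of a conflicting pair lie in $Q_e$, then $S$ cannot reach the corresponding child block. Therefore, for $j_0<j<L$,

$$\rho_{j+1}\le\rho_j-\sum_{e\in\mathcal E_j}q_e\,\kappa(Q_e).$$

Summing over $j$ gives $\sum_{e\in\mathcal E}q_e\kappa(Q_e)\le1$. We also have $\sum_{e\in\mathcal E}q_e\le L$. By Eq. (10) and the Cauchy–Schwarz inequality,

$$|w(S)|\le\gamma+\sum_{e\in\mathcal E}q_e\Big(L^{-1/2}+t\gamma\sqrt{\kappa(Q_e)}\Big)\le\gamma+\sqrt L+t\gamma\sqrt L\le\beta. \qquad\square$$
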